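\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{{\mathcal{F}_1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shallow diffusion networks provably learn curved manifolds,\\ down to a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
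\maketitle

\begin{abstract}
Diffusion models with one hidden layer are known to adapt to a hidden linear subspace. We determine when they adapt to a curved one. Let the data follow an arbitrary distribution on a $d$-dimensional $C^s$ manifold in $\R^D$, with $s\ge2$. If $s>d/2$, the optimal denoiser at any noise level $\sigma\ge\delta$ is within $\delta$ of a shallow network of Barron norm $\sigma^{-1}\delta^{-d/2-o(1)}$, with no dependence on $D$. Denoising score matching over a Barron ball then gives a sampler with Wasserstein error $n^{-1/(d+4)+o(1)}$. Training with a single noise draw per example costs only a factor of about $D$ in the sample size. The threshold $d/2$ is sharp. For $2\le s<d/2$, every polynomial bound on the norm or width of the network must have a constant exponential in $D$, even for the uniform distribution on a slightly perturbed sphere. The width bound allows arbitrary weights and activations. Deep networks have no such threshold.
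\end{abstract}

\section{Introduction}
The usual explanation for the success of diffusion models \citep{ho,song} in high dimension is that the data lie on a low-dimensional manifold, and that the network exploits this without being told. Proofs of this explanation build deep networks that locate a chart, form a local Gaussian average, and divide by a normalizing constant. They do not tell us whether that depth is needed.

\citet{boffi} showed that it is not needed for a linear subspace. There the score is a linear map plus a function of $d$ linear forms, and the Barron space of networks with one hidden layer adapts to such low-index functions. They singled out further latent structures, and non-linear manifolds in particular, as the most pressing question left by their work.

The low-index argument does not extend to that setting. A curve can span all of $\R^D$, and its denoiser then depends on every coordinate. Results on regression over manifolds do not apply either, because the input of a denoiser lies at distance about $\sigma\sqrt D$ from the manifold. Projecting the input to a few coordinates preserves the geometry, but it discards signal and so changes the posterior mean that we need to compute.

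In this work we answer the question, apart from one borderline value of the smoothness. For $C^s$ manifolds with $s>d/2$, and so for all smooth manifolds, shallow networks learn every distribution on the manifold. The required norm is independent of $D$, the exponent in the sample complexity is within an additive constant of the minimax exponent, and no density is assumed. For $s<d/2$ the curse of the ambient dimension returns, although the curvature is bounded and deep networks of polynomial size still succeed.

\section{Related Work}
\paragraph{Diffusion models on manifolds.}
Guarantees for deep networks were given for subspaces by \citet{chen} and \citet{oko}, and for manifolds by \citet{tang}, \citet{azangulov}, \citet{zhang} and \citet{fu}. \citet{chakraborty} and \citet{mu} need only covering conditions on the data. In particular, for fixed Minkowski dimension, \citet[Theorem 1]{mu} approximate the score by deep ReLU networks whose size is polynomial in $D$, the inverse noise level and the inverse accuracy. Our lower bounds show that this is impossible with one hidden layer.

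\paragraph{Shallow score networks.}
The closest work is \citet{boffi}, who obtain the score rate $\mathrm{poly}(D)\,n^{-2/(d+5)}$ on a subspace when the latent score is Lipschitz. \citet{cole} assume a Barron-type condition on the log-density. \citet{liu} obtain the rate $n^{-(D+3)/(2D+3)}$ for regular full-dimensional densities, with constants that depend on $D$. \citet{huang} analyze the training of a two-layer denoiser on a manifold. Their approximation result is qualitative, and their sampling theorem assumes that the manifold lies in a linear subspace of bounded dimension. \citet{george} find, in a random-feature model, that the benefit of low dimension weakens when the manifold is non-linear. We know of no earlier polynomial, dimension-free bound on the Barron norm needed to denoise on a curved manifold.

\paragraph{Barron spaces and depth separation.}
Our upper bound uses the Fourier criterion of \citet{barron} and \citet{klusowski}, in the setting of \citet{bach}. Separations between one and two hidden layers go back to \citet{eldan}; see \citet{parkinson} for norm-bounded networks and \citet{safran} for the maximum function, a relative of our hard example. \citet{dogariu} prove superpolynomial width bounds for shallow score networks, on targets generated by neural maps of $\R^D$. Our hard targets have fixed intrinsic dimension and bounded geometry. The proof is a Gaussian version of the partial derivative method of \citet{nisan}.

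\section{Problem Formulation and Main Results}\label{sec:results}
We observe independent samples $x_0^1,\dots,x_0^n$ from a distribution $p_0$ on $\R^D$, $D\ge2$.

\paragraph{Diffusion models.}
The Ornstein--Uhlenbeck process has marginals $p_t$, the laws of
\[
x_t=m_tx_0+\sigma_tw,\qquad m_t=e^{-t},\quad \sigma_t^2=1-e^{-2t},\quad w\sim\mathsf N(0,I_D).
\]
Its score is $\nabla\log p_t(x)=(m_tf_t^\star(x)-x)/\sigma_t^2$, where $f_t^\star(x)=\E[x_0\mid x_t=x]$ is the optimal denoiser. We model $f^\star_t$ by a network $f$, so the known linear term is a skip connection. Put
\[
\calE_t(f)=\E|f(x_t)-f_t^\star(x_t)|^2,\qquad \calL_t(f)=\E|f(x_t)-x_0|^2=\calE_t(f)+\calL_t(f_t^\star).
\]
The squared $L_2(p_t)$ error of the resulting score is $m_t^2\sigma_t^{-4}\calE_t(f)$.

\paragraph{The Barron space $\F$.}
A neuron is a map $x\mapsto u\,(\ip vx+b)_+$ with $|u|\le1$ and $|v|+|b|\le1$. The norm $\norm f_\F$ is the least total mass of a measure on neurons whose integral is $f$. Apart from the explicit bias, this is the space used by \citet{boffi}. The same definition applies to scalar functions.

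\paragraph{Score function estimation.}
The estimator $\hat f_t$ is any measurable minimizer over $\{\norm f_\F\le R_t\}$ of one of the denoising score matching (DSM) losses
\begin{equation}\label{eq:loss}
\frac1n\sum_{i=1}^n|f(m_tx_0^i+\sigma_tw^i)-x_0^i|^2
\qquad\text{or}\qquad
\frac1n\sum_{i=1}^n\E_w|f(m_tx_0^i+\sigma_tw)-x_0^i|^2 .
\end{equation}
The first is the \emph{single-draw} loss of \citet{boffi}, and for it we set $n_*=n/D$. The second is the \emph{averaged} loss of \citet{oko}, and for it we set $n_*=n$.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $B(z,h)$ for a closed ball. The $C^s$ norm bounds the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constant, of exponent $s+1-\lceil s\rceil$, of the highest ones. Vector values are measured in the Euclidean norm. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the parameters $(d,s,\Lambda)$ below. They never depend on $D$, and they may change from line to line.

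\subsection{Learning on curved manifolds}
Fix an integer $d\ge1$ and real numbers $s\ge2$ and $\Lambda\ge1$.

\begin{assmp}\label{ass}
The distribution $p_0$ is supported on a compact set $M\subset B(0,1)$ such that:
\begin{enumerate}
\item[(i)] for $0<h\le1$, at most $\Lambda h^{-d}$ balls of radius $h$ with centers in $M$ cover $M$;
\item[(ii)] for each $z\in M$ there are a $d$-dimensional subspace $T_z$ and a map $g_z:T_z\to T_z^\perp$ with $g_z(0)=0$, $\nabla g_z(0)=0$ and $\norm{g_z}_{C^s}\le\Lambda$, such that $M\cap B(z,1/\Lambda)\subset\{z+u+g_z(u):u\in T_z\}$.
\end{enumerate}
\end{assmp}

Every compact $d$-dimensional $C^s$ submanifold of the unit ball satisfies this for some $\Lambda$. The distribution may have atoms, holes or fractal support.

\begin{thm}[Approximation]\label{thm:approx}
Suppose Assumption~\ref{ass} holds. Let $0<\delta\le1/2$ and $\sigma_t\ge\delta$. There is a network $f$ with
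\[
\calE_t(f)\le\delta^2,\qquad \norm f_\F\le\frac{\Gamma(\delta)}{\sigma_t}\min\{\sigma_t^{-d},\delta^{-d/2}\},
\]
where
\[
\Gamma(\delta)=\min\Big\{\exp\big(C\log^\theta(1/\delta)\big),\ \big(CD\log(1/\delta)\big)^{CD}\Big\}.
\]
The exponent $\theta=\theta(d,s)>0$ is always finite, and $\theta<1$ if $s>d/2$.
\end{thm}

Thus for $s>d/2$ we have $\Gamma(\delta)=\delta^{-o(1)}$ uniformly in $D$. For every $s\ge2$ and $\eta>0$, the second bound gives $\Gamma(\delta)\le D^{C_\eta D}\delta^{-\eta}$. Finite networks follow by Maurey's sampling argument \citep[see][]{barron}: each neuron has $L_2(p_t)$ norm at most $2$, so
\begin{equation}\label{eq:maurey}
\text{every $f$ is within $2\norm f_\F/\sqrt W$, in $L_2(p_t)$, of a network of width $W$.}
\end{equation}

To state the statistical results, put $\delta_n=n_*^{-1/(d+4)}$ and $\Gamma_n=\Gamma(1/n)^2\log^4n$. We assume $n_*\ge2^{d+4}$. For $s>d/2$ we have $\Gamma_n=n^{o(1)}$ uniformly in $D$.

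\begin{thm}[Estimation]\label{thm:est}
Suppose Assumption~\ref{ass} holds and $\sigma_t\ge\delta_n$. Set $R_t=\Gamma(1/n)\,\sigma_t^{-1}\min\{\sigma_t^{-d},\delta_n^{-d/2}\}$. Then, for either loss in \eqref{eq:loss},
\[
\E\,\calE_t(\hat f_t)\le C\,\Gamma_n\min\big\{n_*^{-2/(d+4)},\ \sigma_t^{-d}n_*^{-1/2}\big\}.
\]
\end{thm}

The learner uses $(d,s,\Lambda)$ to set the radius and knows nothing else about $M$. For $s>d/2$ and fixed $t$ the rate is $n^{-1/2+o(1)}$, compared with $n^{-2/(d+5)}$ for subspaces in \citet{boffi}. Their score bound degrades more slowly as $t\to0$ and allows unbounded data, but it assumes a Lipschitz latent score.

We next give an end-to-end guarantee for the DDPM sampler \citep{ho}, written in the coordinates of stochastic localization \citep{montanari}. Let $J=\lfloor\log_2(\delta_n^{-2}/2)\rfloor$ and $K=\lceil\delta_n^{-2}\rceil$. For integers $|k|\le JK$, put $u_k=2^{k/K}$ and define $t_k$ by $\sigma_{t_k}^2=1/(1+u_k)$. Start from $\hat z_{-JK}\sim\mathsf N(0,2^{-J}I_D)$ and iterate, with independent standard Gaussians $\xi_k$,
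\begin{equation}\label{eq:ddpm}
\hat x_k=\frac{\hat z_k}{\sqrt{u_k(1+u_k)}},\qquad
\hat z_{k+1}=\hat z_k+(u_{k+1}-u_k)\hat f_{t_k}(\hat x_k)+\sqrt{u_{k+1}-u_k}\;\xi_k .
\end{equation}
We read out a clean sample by a clipping rule that does not affect these dynamics. Set $c_{-1}=0$. For $j=0,\dots,J$, let $c_j$ be the projection of $o_j=\hat f_{t_{jK}}(\hat x_{jK})$ onto $B(c_{j-1},2^{-j/2}\log n)$. The output is $c_J$.

\begin{cor}[Sampling]\label{cor:sample}
Suppose Assumption~\ref{ass} holds, and use the estimators of Theorem~\ref{thm:est}. Then, for all $|k|\le JK$,
\[
\E\,\KL\big(p_{t_k}\,\|\,\mathrm{Law}(\hat x_k)\big)\le\frac{C\,\Gamma_n}{\sigma_{t_k}^2}\,n_*^{-2/(d+4)},
\qquad
\E\,W_1\big(p_0,\mathrm{Law}(c_J)\big)\le C\sqrt{\Gamma_n}\,(\log n)^2\,n_*^{-1/(d+4)}.
\]
The laws are conditional on the training data, and the expectations are over those data.
\end{cor}

For $s>d/2$ and the averaged loss, Wasserstein error $\e$ therefore takes $\e^{-(d+4)-o(1)}$ samples. The sample size, the norm and the number of steps are all independent of $D$. No estimator has a worst-case rate better than $n^{-1/d}$, even on a flat cube \citep{singh}.

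\subsection{The smoothness threshold is sharp}
In the lower bounds, a \emph{network of width $W$} is any map $\sum_{i\le W}u_i\phi_i(\ip{v_i}x+b_i)$. The weights are unrestricted, and the activations $\phi_i$ are arbitrary measurable functions of at most exponential growth.

\begin{thm}[Lower bound]\label{thm:lower}
Let $2\le s<d/2$ and $2s/d<\kappa<1$. There are $\Lambda,C,c>0$, depending only on $(d,s,\kappa)$, with the following property. For every $D\ge C$ there is a manifold $M\subset\R^D$, diffeomorphic to the $d$-sphere, whose uniform distribution $p_0$ satisfies Assumption~\ref{ass} and for which
\[
\calE_t(f)>e^{-Ck}
\]
whenever $t\in[D^{-\kappa},2D^{-\kappa}]$, $k\in[D^\kappa,cD]$ is an integer, and $f$ either has width at most $(cD/k)^k$ or has $\norm f_\F\le(cD/k)^{k/2}$.
\end{thm}

Here $\sigma_t$ is only polynomially small in $D$. The theorem has three consequences.
\begin{enumerate}
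\item \emph{There is no bound polynomial in $D$ and $1/\delta$.} Take $k=\lceil D^\kappa\rceil$ and $\delta^2=e^{-Ck}$. Then $D$ is polylogarithmic in $1/\delta$, yet accuracy $\delta$ needs width and norm $\delta^{-c\log\log(1/\delta)}$.
\item \emph{Polynomial rates have exponential constants.} Suppose that width or norm $A\delta^{-p}$ suffices for all small $\delta$. Taking $k$ to be a small multiple of $D$ gives $A\ge e^{c_pD}$. This matches the constant $D^{O(D)}$ in Theorem~\ref{thm:approx} up to a logarithm in the exponent.
\item \emph{The obstruction is also statistical.} For any radius, the single-draw loss has a minimizer of width at most $nD+1$, by Carath\'eodory's theorem applied to the vector of $n$ predictions. Take $n=\lfloor(cD/k)^k/(2D)\rfloor$, with $k$ again a small multiple of $D$. A risk bound $An^{-p}$ valid for all minimizers then forces $A\ge e^{c_pD}$.
\end{enumerate}

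These effects occur at high accuracy. They must, since Theorem~\ref{thm:approx} gives a dimension-free quasi-polynomial bound for every $s\ge2$. If we keep only the covering condition, which is all that deep networks need, then shallow networks fail at polynomial accuracy.

\begin{prop}\label{prop:star}
There are universal $C,c>0$ such that, for $D\ge C$, some distribution on at most $2D$ points satisfies Assumption~\ref{ass}(i) with $d=1$ and $\Lambda=4$ and has the following property. At some time with $\sigma_t\ge D^{-2}$, every network of width at most $D^{c\log D}$ has $\calE_t(f)\ge D^{-C}$.
\end{prop}

\section{Proof Ideas}
\subsection{Division without depth}
After rescaling to unit noise, the denoiser is a ratio $\int\xi e^{\ip\xi v}\rmd\nu/\int e^{\ip\xi v}\rmd\nu$. Functions with integrable Fourier transform form a Banach algebra. As in the classical proof of Wiener's $1/f$ theorem, we can therefore divide locally by a Neumann series. This works, with no dependence on dimension, on any set where all the exponents $\ip\xi v$ vary by a small constant. It remains to glue these local representations on a set of probability $1-e^{-L}$, where $L\asymp\log(1/\delta)$. A product partition of unity in $N$ coordinates costs $e^{CN}$, and we can afford only $e^{o(L)}$.

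\subsection{A sparse partition of unity}
Piecewise Taylor expansion places the relevant part of the manifold in the symmetric convex hull of vectors with $|b_i|\le C\sqrt L\,i^{-\beta}$, for any $\beta<s/d$. If $\beta>1/2$, these vectors are square summable. After we remove $k=L^{2/(1+2\beta)}$ leading directions, only $O(k)$ of the numbers $\ip{b_i}v$ are large, even in a deviation of probability $e^{-L}$. The inclusion--exclusion expansion of the partition of unity then terminates at order $O(k)$, and it costs $L^{O(k)}=e^{o(L)}$.

\subsection{Uniform convergence of the DSM loss}
We project the output of the network on a Gaussian vector and, for the averaged loss, freeze the noise. This leaves a scalar network with comparable mean-square norm. Scalar bounds can then be averaged over the projection, with no factor for the output dimension.

\subsection{Why the threshold is $d/2$}
A $C^s$ sphere can carry $N$ bumps of height $N^{-s/d}$ in orthogonal directions. Choose $\sigma$ slightly below this height. With probability about $e^{-1/(2\sigma^2)}$, the noise moves a point to the center of the sphere, where the denoiser is a softmax over all $N$ bumps. Approximating that softmax to accuracy $e^{-Ck}$ takes about $\binom Nk$ neurons. The rare event matters when $k\ge\sigma^{-2}\approx N^{2s/d}$, and the width is superpolynomial when $k\ll N$. The two conditions are compatible exactly when $s<d/2$.

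\section{Conclusion}
One hidden layer suffices to learn any distribution on a $C^s$ manifold without the curse of the ambient dimension when $s>d/2$, and it does not when $s<d/2$. We have not settled the case $s=d/2$, or whether the exponent $d+4$ can be lowered. Our constants grow quickly with $\Lambda$. Some such growth is unavoidable, since the constant in any polynomial bound is at least exponential in $\Lambda$ (see the end of Appendix~\ref{app:lower}). Finally, like those of \citet{boffi}, our guarantees concern empirical risk minimizers. Whether gradient descent finds such networks efficiently remains open.

\appendix
\section{Preliminary results}
We often work with
\[
X=x_0,\qquad \sigma=\sigma_t/m_t,\qquad \lambda=1/m_t=\sqrt{1+\sigma^2},\qquad Y=\lambda x_t=X+\sigma w,
\]
and with $F^\star(y)=\E[X\mid Y=y]$. Note that $\sigma_t\le\sigma\wedge1\le\sqrt2\,\sigma_t$. Assumption~\ref{ass} is in force in Appendices A--D.

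\begin{lemma}\label{lem:embed}
There are $q\le C$ and a matrix $G\in\R^{q\times D}$ with orthonormal rows such that $|x-x'|\le C|G(x-x')|$ for all $x,x'\in M$. Moreover, $(\E|X-F^\star(Y)|^p)^{1/p}\le C\sigma_t\sqrt p$ for all $p\ge2$.
\end{lemma}
\begin{proof}
Take an $\e$-net of $M$ with $\e=1/(5\Lambda)$ and at most $C$ points. Let the rows of $G$ span the net points $z$ and their spaces $T_z$. The vector $x-x'$ is within $2\e$ of this span, which proves the first claim when $|x-x'|\ge4\e$. Otherwise both points lie in $B(z,5\e)$ for some net point $z$. The claim then follows because $g_z$ is Lipschitz.

Let $\hat X$ minimize $|G(Y-x)|$ over $x\in M$. Then $|\hat X-X|\le\min\{2,C\sigma|Gw|\}$. Finally, Jensen's inequality gives $\norm{X-F^\star(Y)}_{L_p}\le2\norm{X-\hat X}_{L_p}$.
\end{proof}

Let $f(y)=\int e^{i\ip\omega y}\hat f(\rmd\omega)$, where $\hat f$ is a scalar or vector measure with Euclidean variation $|\hat f|$. For $h>0$ define
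\[
[f]_h=\int(1+h|\omega|)^2\,|\hat f|(\rmd\omega).
\]
This norm is complete, translation invariant and at least $\sup|f|$. For a scalar function $g$ and a matrix $A$,
\begin{equation}\label{eq:algebra}
[fg]_h\le[f]_h[g]_h,\qquad [f(A\,\cdot)]_h\le[f]_{h\norm A_{\rm op}},\qquad [f]_{h'}\le(1\vee h'/h)^2[f]_h .
\end{equation}
The first inequality follows from $1+a+b\le(1+a)(1+b)$, and the others are immediate. The next lemma is the standard passage to ReLU networks \citep{klusowski}.

\begin{lemma}\label{lem:relu}
Let $f:\R^D\to\R^D$ have $[f]_1\le Q$, where $Q\ge1$, and let $0<\delta\le1/2$. There is a network $\tilde f$ with $\norm{\tilde f}_\F\le CQ\log(Q/\delta)$ and $\norm{f-\tilde f}_{L_2(p_t)}\le\delta/2$.
\end{lemma}
\begin{proof}
The function $f$ is an integral against $|\hat f|$ of functions $\phi(\tau)=\mathrm{Re}(a\,e^{i|\omega|\tau})$, where $a\in\mathbb C^D$ is a unit vector and $\tau=\ip vx$ with $|v|=1$. Taylor's formula gives
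\[
\phi(\tau)=\phi(0)+\phi'(0)\tau+\int_0^\infty\big[\phi''(b)(\tau-b)_++\phi''(-b)(-\tau-b)_+\big]\rmd b .
\]
Stop the integral at $B\ge2$. The result has $\F$ norm at most $CB^2(1+|\omega|)^2$ and error at most $|\omega|^2(|\tau|-B)_+^2$. Since $|\ip v{x_t}|\le1+|\ip vw|$, the error has $L_2(p_t)$ norm at most $C|\omega|^2e^{-cB^2}$. Integrate over $\omega$ and take $B^2=C\log(Q/\delta)$.
\end{proof}

Finally, fix a smooth $\chi:\R\to[0,1]$ supported in $(-3/4,3/4)$ with $\sum_{j\in\Z}\chi(\cdot-j)=1$. It equals $1$ on $[-1/4,1/4]$.

\section{$\F$ approximation theory for denoisers}
Let $L\ge2$ be a parameter with $\sigma\ge e^{-L}$. Choose $r=C\sqrt L\ge\sqrt L$ so that a standard Gaussian vector of dimension at most $q\vee d$ has norm greater than $r$ with probability at most $e^{-L}$.

\subsection{Reduction to cells}
For $h\ge\sigma r$ and $j\in\Z^q$, define
\[
M_j=\{x\in M:\norm{Gx/h-j}_\infty\le2\},\qquad \chi_j(y)=\prod_{i=1}^q\chi\big((Gy)_i/h-j_i\big).
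\]
We call $M_j$ a \emph{cell at scale $h$} if $p_0(M_j)>0$, and we discard the other indices. A cell has diameter at most $C(h\wedge1)$, by Lemma~\ref{lem:embed}. A ball of radius $h$ meets at most $C$ cells, so there are at most $C(h\wedge1)^{-d}$ cells. Also $[\chi_j]_h\le C$.

Pick $z_j\in M_j$. Write $\E_j$ for expectation given $X\in M_j$, and put $F_j(y)=\E_j[X\mid Y=y]$.

\begin{prop}\label{prop:local}
Suppose that for each cell we have a function $H_j$ with
\begin{equation}\label{eq:localerr}
\E_j|z_j+H_j(Y)-F_j(Y)|^2\le\e^2,\qquad \sup|H_j|\le Ce^{L/4}.
\end{equation}
Then there is a function $f$ with $\E|f(Y)-F^\star(Y)|^2\le C(\e^2+e^{-L/2})$ such that, for all $h'\le h$,
\[
[f]_\lambda\le C(h\wedge1)^{-d-1}+C(1\vee\lambda/h')^2\,(h\wedge1)^{-d}\max_j\,[H_j]_{h'}.
\]
\end{prop}
\begin{proof}
Let $\calG=\{|Gw|\le r\}$. On $\calG$, the condition $\chi_j(Y)\ne0$ implies $X\in M_j$. Hence $\sum_j\chi_j(Y)=1$ almost surely on $\calG$, where the sum is over cells.

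We first represent $\sum_jz_j\chi_j$ at low cost. Use a superscript $l$ for objects at scale $h_l=2^lh$, and let $l_*\ge0$ be the first index with $h_{l_*}\ge1$. Define
\[
f_0=\sum_jz_j^{l_*}\chi_j^{l_*}+\sum_{l<l_*}\ \sum_{M_j^l\cap M_{j'}^{l+1}\ne\emptyset}(z_j^l-z_{j'}^{l+1})\,\chi_j^l\,\chi_{j'}^{l+1}.
\]
On $\calG$, pairs of disjoint cells would contribute zero. The sum therefore telescopes there to $f_0(Y)=\sum_jz_j\chi_j(Y)$. Level $l<l_*$ has at most $Ch_l^{-d}$ terms, with coefficients of size at most $Ch_l$. Such levels exist only if $\sigma\le h<1$, and then $\lambda\le\sqrt2$. In all cases $\lambda\le\sqrt2\,h_{l_*}$. Thus $\sup|f_0|\le C$, and \eqref{eq:algebra} gives
\[
[f_0]_\lambda\le C+C\sum_{l<l_*}h_l^{-d-1}\le C(h\wedge1)^{-d-1}.
\]

Set $f=f_0+\sum_j\chi_jH_j$. The norm bound follows from \eqref{eq:algebra}. The event $\calG^c$ contributes at most $Ce^{L/2}e^{-L}$ to the squared error. On $\calG$ we have
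\[
f-F^\star=\sum_j\chi_j\,(z_j+H_j-F_j)+\sum_j\chi_j\,(F_j-F^\star).
\]
By convexity, the first sum has second moment on $\calG$ at most $\sum_jp_0(M_j)\e^2\le C\e^2$. If $\chi_j(Y)\ne0$, then
\[
|F_j(Y)-F^\star(Y)|\le2\,\Pr(X\notin M_j\mid Y)\le2\,\Pr(\calG^c\mid Y).
\]
So the second sum has second moment at most $4e^{-L}$.
\end{proof}

\subsection{Exact representation on a set with sparse coordinates}
Let $\nu$ be a probability measure on a compact set $S\subset\R^D$. Write
\begin{equation}\label{eq:ratio}
F(v)=\frac{\int\xi\,e^{\ip\xi v}\nu(\rmd\xi)}{\int e^{\ip\xi v}\nu(\rmd\xi)},\qquad
\norm v_S=\sup_{\xi\in S}|\ip\xi v|,\qquad \mathrm{rad}(S)=\sup_{\xi\in S}|\xi|.
\end{equation}

\begin{lemma}\label{lem:glue}
There are universal constants $\gamma\in(0,1)$ and $C$ for which the following holds. Let $\Omega\subset\R^D$, let $a_1,\dots,a_N\in\R^D$, and let $k\ge1$ be an integer. Suppose that:
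\begin{enumerate}
\item[(a)] if $v,v'\in\Omega$ and $\max_i|\ip{a_i}{v-v'}|\le2$, then $\norm{v-v'}_S\le\gamma$;
\item[(b)] for each $v\in\Omega$, at most $k$ indices satisfy $|\ip{a_i}v|>1/4$.
\end{enumerate}
Let $B\ge2$ bound $N$, $\mathrm{rad}(S)$, every $|a_i|$, and every $|\ip{a_i}v|$ with $v\in\Omega$. Then some function $\tilde F$ equals $F$ on $\Omega$ and has $[\tilde F]_1\le\mathrm{rad}(S)B^{Ck}$. If $k\ge N$, it also has $\sup|\tilde F|\le3\,\mathrm{rad}(S)$.
\end{lemma}
\begin{proof}
\emph{Local division.} Let $\phi(\tau)=(e^\tau-1)\chi(\tau/(4\gamma))$, which equals $e^\tau-1$ for $|\tau|\le\gamma$. The function $\phi(\gamma\,\cdot)$ is supported in $[-3,3]$, and its derivatives of order $0$ to $4$ are $O(\gamma)$. Hence $[\phi]_\gamma=O(\gamma)$. Fix $\gamma$ so that $[\phi]_\gamma\le1/2$.

For $v_0\in\R^D$, let $\nu_0$ be the probability measure proportional to $e^{\ip\xi{v_0}}\nu$. Define
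\[
U(v)=\int\phi(\ip\xi{v-v_0})\,\nu_0(\rmd\xi),\qquad
F_{v_0}(v)=\sum_{l\ge0}(-U(v))^l\int\xi\,\big(1+\phi(\ip\xi{v-v_0})\big)\,\nu_0(\rmd\xi).
\]
By \eqref{eq:algebra}, $[U]_{\gamma/B}\le1/2$. The series therefore converges, with $[F_{v_0}]_{\gamma/B}\le3\,\mathrm{rad}(S)$. If $\norm{v-v_0}_S\le\gamma$, then $F_{v_0}(v)=F(v)$.

\emph{Gluing.} For $j\in\Z^N$ let $\psi_j(v)=\prod_i\chi(\ip{a_i}v-j_i)$. These functions sum to one. Let $\mathcal J$ be the set of $j$ for which $\psi_j(v_j)\ne0$ at some point $v_j\in\Omega$. By (b), each $j\in\mathcal J$ has at most $k$ nonzero entries. They have size at most $B+1$, so $|\mathcal J|\le B^{Ck}$. By (a), $F_{v_j}=F$ on $\Omega\cap\{\psi_j\ne0\}$.

Define
\[
\tilde\psi_j(v)=\prod_{i:\,j_i\ne0}\chi(\ip{a_i}v-j_i)\sum_{\substack{I\subset\{i:\,j_i=0\}\\ |I|\le k}}\ \prod_{i\in I}\big(\chi(\ip{a_i}v)-1\big).
\]
Without the restriction $|I|\le k$, this would equal $\psi_j$. By (b), every omitted term vanishes on $\Omega$, so $\tilde\psi_j=\psi_j$ there. There are at most $(N+1)^k$ terms. Each is a product of at most $2k$ factors with $[\,\cdot\,]_{\gamma/B}\le C$. Hence $[\tilde\psi_j]_{\gamma/B}\le B^{Ck}$.

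The function $\tilde F=\sum_{j\in\mathcal J}\tilde\psi_jF_{v_j}$ equals $F$ on $\Omega$, and \eqref{eq:algebra} gives the norm bound. If $k\ge N$, then $\tilde\psi_j=\psi_j$ everywhere, which gives the uniform bound.
\end{proof}

\subsection{Cells at the scale of the noise}
\begin{prop}\label{prop:small}
Let $h=\sigma r$. For each cell there is a function $H_j$ that satisfies \eqref{eq:localerr} with $\e^2=Ce^{-L/2}$, and
\[
[H_j]_\sigma\le\sigma_t\min\{\exp(CL^\theta),(CDL)^{CD}\}.
\]
Here $\theta=\theta(d,s)$ is finite, and $\theta<1$ if $s>d/2$.
\end{prop}
\begin{proof}
Write $z=z_j$ and $S=(M_j-z)/\sigma$. Then $\mathrm{rad}(S)\le Cr$ and $\sigma\,\mathrm{rad}(S)\le\min\{2,Cr\sigma_t\}$. Given $X\in M_j$, we have
\[
V:=(Y-z)/\sigma=\xi+w,\qquad \xi\in S.
\]
Moreover $F_j(Y)=z+\sigma F(V)$, where $F$ is given by \eqref{eq:ratio} and $\nu$ is the law of $\xi$ reweighted by $e^{-|\xi|^2/2}$.

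We will apply Lemma~\ref{lem:glue} to a set $\Omega$ with $\Pr(V\notin\Omega)\le e^{-L}$, and put $H_j(y)=\sigma\tilde F((y-z)/\sigma)$. Then $[H_j]_\sigma=\sigma[\tilde F]_1$. In each application, either $k\ge N$, or $B^{Ck}\le\exp(CL^\theta)$ with $\theta<1$. In both cases $\sup|H_j|\le Ce^{L/4}$. The error vanishes when $V\in\Omega$, so \eqref{eq:localerr} holds with $\e^2=Ce^{-L/2}$.

For the bound that involves $D$, take $\Omega=B(0,C\sqrt{DL})$, $k=N=D$, and $a_i=C\sqrt{DL}\,e_i$, where $(e_i)$ is the standard basis. Then (a) and (b) hold with $B=CDL$. We now prove the dimension-free bound.

\emph{Step 1: a decaying sequence that controls $S$.} Fix $0<\beta<s/d$, with $\beta>1/2$ if $s>d/2$. We construct vectors $b_1,b_2,\dots$ such that
\begin{equation}\label{eq:hull}
|b_i|\le C\sqrt L\,i^{-\beta},\qquad \norm v_S\le\frac\gamma4\sup_i|\ip{b_i}v|\quad\text{for all }v.
\end{equation}
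The set $S$ is covered by at most $C$ images of maps $\Phi:[-1,1]^d\to\R^D$ with $\norm\Phi_{C^s}\le Cr$. To see this, recall that $M_j\subset B(z,C_1h)$ for a constant $C_1$. If $C_1h\le1/\Lambda$, identify $T_z$ with $\R^d$ and use $\Phi(u)=(C_1hu+g_z(C_1hu))/\sigma$. Otherwise $1/\sigma\le Cr$. In that case take at most $C$ graphs that cover $M$, translate them by $-z$, and divide by $\sigma$.

For one such $\Phi$ and $l\ge0$, split the cube into dyadic cubes $Q$ with centers $u_Q$ and half-side $2^{-l}$. On $Q$, let $\Phi_l$ be the Taylor polynomial of $\Phi$ at $u_Q$ of degree $\lceil s\rceil-1$. Put $\Phi_{-1}=0$. Then $|\Phi_l-\Phi_{l-1}|\le Cr2^{-ls}$. So on $Q$,
\[
\Phi_l(u)-\Phi_{l-1}(u)=\sum_{|\alpha|<s}b_{Q,\alpha}\,\big(2^l(u-u_Q)\big)^\alpha,\qquad |b_{Q,\alpha}|\le Cr2^{-ls}.
\]
The bound on the coefficients follows by pairing with a unit vector and using equivalence of norms on scalar polynomials. Summing over $l$ gives
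\[
\sup_u|\ip{\Phi(u)}v|\le C\sum_{l\ge0}\ \max_{Q\text{ of level }l,\ \alpha}|\ip{b_{Q,\alpha}}v|.
\]
Multiply the vectors of level $l$ by $C2^{l(s-\beta d)}$, with $C$ large, and list the vectors from all the maps in order of level. There are at most $C2^{ld}$ vectors up to level $l$. This gives \eqref{eq:hull}.

\emph{Step 2: removing leading directions.} If $s\le d/2$, put $E=\{0\}$. If $s>d/2$, put
\[
k_0=\lceil L^{2/(1+2\beta)}\rceil\le2L,\qquad \Sigma=\sum_{i>k_0}b_ib_i^{\mathsf T},\qquad \operatorname{tr}\Sigma\le CLk_0^{1-2\beta},
\]
and let $E$ be spanned by $b_1,\dots,b_{k_0}$ and the leading $k_0\wedge D$ eigenvectors of $\Sigma$. In both cases let $\Pi$ be the orthogonal projection onto $E^\perp$. In the second case, $\norm{\Pi\Sigma\Pi}_{\rm op}\le\operatorname{tr}\Sigma/k_0$.

Let $\Omega$ be the set of $v$ such that
\begin{equation}\label{eq:omega}
|v-\Pi v|\le C\sqrt L,\qquad |\ip{\Pi b_i}v|\le C|b_i|\sqrt{L+\log i}\quad\text{for all }i,
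\end{equation}
and, when $s>d/2$, also
\begin{equation}\label{eq:energy}
\sum_i\ip{\Pi b_i}v^2=|\Sigma^{1/2}\Pi v|^2\le Ck_0 .
\end{equation}
We have $|\xi|\le C\sqrt L$ and $\dim E\le4L$. Gaussian tails and a union bound therefore show that $V$ satisfies \eqref{eq:omega} with probability at least $1-e^{-L}/2$. With the same probability, Gaussian concentration gives
\[
|\Sigma^{1/2}\Pi V|^2\le C\big(\operatorname{tr}\Sigma+L\norm{\Pi\Sigma\Pi}_{\rm op}\big)\le CL^2k_0^{-2\beta}\le Ck_0 .
\]
Hence $\Pr(V\notin\Omega)\le e^{-L}$.

\emph{Step 3: the coordinates.} By \eqref{eq:hull} and \eqref{eq:omega}, there is $N_0\le CL^{2/\beta}$ such that $|\ip{\Pi b_i}v|\le1$ for all $i>N_0$ and $v\in\Omega$. Let the vectors $a_i$ consist of $\Pi b_1,\dots,\Pi b_{N_0}$ and an orthonormal basis of $E$ multiplied by $C_2L$.

Suppose that $v,v'\in\Omega$ and that $\Delta=v-v'$ has $\max_i|\ip{a_i}\Delta|\le2$. Then $|\ip{b_i}{\Pi\Delta}|\le2$ for every $i$. Also $|\Delta-\Pi\Delta|\le4/(C_2\sqrt L)$, so $|\ip{b_i}{\Delta-\Pi\Delta}|\le2$ if $C_2$ is large. Now \eqref{eq:hull} gives condition (a). We can take $B=L^C$.

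If $s>d/2$, then \eqref{eq:energy} and $\dim E\le2k_0$ give condition (b) with $k\le Ck_0$. So $B^{Ck}\le\exp(CL^\theta)$ for any fixed $\theta\in(2/(1+2\beta),1)$. If $s\le d/2$, take $k=N=N_0$ and $\theta=1+2/\beta$.
\end{proof}

\subsection{Larger cells at small noise}
Proposition~\ref{prop:small} leads to a factor $\sigma_t^{-d}$, the number of cells. At small noise we can use fewer cells, because the tangential coordinates carry almost all of the information.

\begin{prop}\label{prop:large}
Let $\sigma r\le h\le c$, with $c$ sufficiently small. For each cell there is a function $H_j$ that satisfies \eqref{eq:localerr} with $\e^2=C(L\sigma^2h^2+e^{-L/2})$, and
\[
[H_j]_h\le L^Ch^2\sigma^{-1}(h/\sigma)^{d/2}.
\]
\end{prop}
\begin{proof}
Condition throughout on $X\in M_j$. Write $z=z_j$, $T=T_z$, $g=g_z$ and $\Phi(u)=z+u+g(u)$. The map $\Phi$ is $C$-Lipschitz on $T$, and $X=\Phi(U)$ with $|U|\le Ch$. Let $P=U+\sigma w_T$ be the projection of $Y-z$ onto $T$.

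\emph{Step 1: discarding the normal coordinates.} Given $(U,P)$, the normal part of $Y-z$ has law $\mathsf N(g(U),\sigma^2I)$. Compare this with $\mathsf N(g(P),\sigma^2I)$, which depends only on $P$. Since $\norm{\nabla g(u)}_{\rm op}\le C|u|$, the conditional mutual information satisfies
\[
I(X;Y\mid P)\le\frac{\E_j|g(U)-g(P)|^2}{2\sigma^2}\le Ch^2 .
\]
By Pinsker's inequality, the total variation distance between the laws of $X$ given $Y$ and given $P$ has second moment at most $Ch^2$. The vector $X-\Phi(P)$ is a function of $(X,P)$, and its norm is at most $C\sigma|w_T|$. Split it according to whether $|w_T|\le r$, an event also determined by $(X,P)$. This gives
\begin{equation}\label{eq:tangent}
\E_j\big|F_j(Y)-\E_j[X\mid P]\big|^2\le C\sigma^2r^2h^2+Ce^{-L/2}.
\end{equation}

\emph{Step 2: regularization.} Let $\varphi_\sigma$ be the density of $\sigma w_T$, and let $\pi$ be the density of $P$. Let $\bar\nu$ be the law of $U$ plus $e^{-L}$ times Lebesgue measure on $T$. For $p\in T$ define
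\[
\bar\nu_p(\rmd u)=\frac{\varphi_\sigma(p-u)\,\bar\nu(\rmd u)}{\pi(p)+e^{-L}},\qquad \bar F(p)=\int\Phi\,\rmd\bar\nu_p .
\]
Choose $C_1$ so that $\Pr(|P|>C_1h)\le e^{-L}$. For $|p|\le C_1h$ we have
\[
\big|\bar F(p)-\E_j[X\mid P=p]\big|\le\frac{Ce^{-L}}{\pi(p)+e^{-L}}.
\]
The square of the right side has integral at most $Ce^{-L}$ against $\pi$ on this ball. Let $H$ be $\bar F-z$ times a smooth cutoff at scale $h$, equal to one on $B(0,C_1h)$ and zero outside $B(0,2C_1h)$. Let $H_j(y)$ be $H$ evaluated at the projection of $y-z$ onto $T$. Step 3 shows that $|H|\le Ch$. Together with \eqref{eq:tangent}, this proves \eqref{eq:localerr}.

\emph{Step 3: derivatives.} For $1\le l\le d+3$ and every $p$,
\begin{equation}\label{eq:moments}
\int|u-p|^l\,\bar\nu_p(\rmd u)\le C(\sigma\sqrt L)^l .
\end{equation}
Indeed, the Lebesgue part of $\bar\nu$ contributes at most $C\sigma^l$. The rest contributes at most $(C_2\sigma\sqrt L)^l$ on $\{|u-p|\le C_2\sigma\sqrt L\}$. Outside that set it contributes at most
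\[
e^L\sigma^{l-d}\sup_{\tau\ge C_2\sqrt L}\tau^le^{-\tau^2/2}\le\sigma^l
\]
for large $C_2$, because $\sigma\ge e^{-L}$.

The measures $\bar\nu_p$ form an exponential family with parameter $p/\sigma^2$. So a derivative of $\bar F$ of order $l\ge1$ is $\sigma^{-2l}$ times a joint cumulant of $\Phi(u)-\Phi(p)$ and $l$ coordinates of $u-p$. By \eqref{eq:moments}, its Euclidean norm is at most $L^C\sigma^{1-l}$. Also $|\bar F(p)-z|\le C(|p|+\sigma\sqrt L)$. The product rule gives
\[
|H|\le Ch,\qquad |\partial^\alpha H|\le L^C\sigma^{1-|\alpha|}\quad(1\le|\alpha|\le d+2).
\]

The support of $H$ has volume at most $Ch^d$. We apply Cauchy--Schwarz and then Plancherel's identity on $T$, which holds for vector-valued functions with the same constant:
\begin{align*}
h^{-2}[H]_h&\le\sigma^{-1}\int(h^{-1}+|\omega|)(1+\sigma|\omega|)\,|\hat H(\omega)|\,\rmd\omega\\
&\le\sigma^{-1}\,\big\|(1+\sigma|\omega|)^{-d}\big\|_{L_2}\,\big\|(h^{-1}+|\omega|)(1+\sigma|\omega|)^{d+1}\hat H\big\|_{L_2}
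\le L^C\sigma^{-1-d/2}h^{d/2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $L=C_0\log(1/\delta)$ with $C_0$ large. Then $\sigma\ge\delta\ge e^{-L}$.

Suppose first that $\sigma^2\le\delta/(Lr)$. Put $h=\delta/(\sigma L)$, so that $\sigma r\le h\le1/L$. Propositions~\ref{prop:large} and~\ref{prop:local}, with $h'=h$, give a function $f$ with squared error at most $C(\delta^2/L+e^{-L/2})\le\delta^2/4$ and
\[
[f]_\lambda\le L^C\sigma^{-1}(h\sigma)^{-d/2}\le L^C\sigma_t^{-1}\delta^{-d/2}.
\]
In this case $\delta^{-d/2}\le\sigma_t^{-d}$.

Suppose next that $\sigma^2>\delta/(Lr)$. Apply Propositions~\ref{prop:small} and~\ref{prop:local} with $h=\sigma r$ and $h'=\sigma$. The squared error is again at most $\delta^2/4$. Since $\lambda/\sigma=1/\sigma_t$,
\[
[f]_\lambda\le C\sigma_t^{-d-1}\min\{\exp(CL^\theta),(CDL)^{CD}\}.
\]
In this case $\sigma_t^{-d}\le L^C\delta^{-d/2}$.

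In both cases, apply Lemma~\ref{lem:relu} to $x\mapsto f(\lambda x)$, for which $[f(\lambda\,\cdot)]_1=[f]_\lambda$. The logarithmic factors are absorbed by increasing the constant in $\Gamma$.
\end{proof}

\section{Uniform convergence for the DSM loss}
\begin{prop}\label{prop:oracle}
Let $n\ge3$, $R\ge1$ and $\norm{f_0}_\F\le R$. Let $\hat f$ minimize either loss in \eqref{eq:loss} over the ball of radius $R$. Put $B^2=D\log n$ for the single-draw loss and $B=1$ for the averaged loss. Then, with a universal constant $C$,
\[
\E\,\calE_t(\hat f)\le C\Big(\calE_t(f_0)+RB\sqrt{\calL_t(f_0)/n}+R^2B^2\log^3(n)/n\Big).
\]
\end{prop}
\begin{proof}
Write $P_n$ and $P$ for the empirical and population averages. Let $z=x_t$ for the single-draw loss and $z=x_0$ for the averaged loss. In both cases $\Pr(|z|>CB)\le n^{-4}$.

\emph{Two scalar bounds.} Let $h$ range over scalar networks of $z$. For a fixed function $k$ of one observation, symmetrization and the contraction principle \citep[Theorem 4.12]{lt} give
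\begin{equation}\label{eq:mult}
\E\sup_{\norm h_\F\le1}|(P_n-P)(hk)|^2\le\frac Cn\,P\big[k^2(1+|z|^2)\big].
\end{equation}
Here the supremum reduces to single neurons, and contraction reduces it to affine functions.

Next, consider a class of functions bounded by $b$, with worst-case Rademacher complexity $\mathfrak R_n$. By \citet[Theorem 1]{srebro}, with probability at least $1-1/n$ all its members satisfy $Ph^2\le2P_nh^2+C(\mathfrak R_n^2\log^3n+b^2\log(n)/n)$. Apply this to the functions $h\ind\{|z|\le CB\}$ with $\norm h_\F\le1$, for which $b\le CB$ and $\mathfrak R_n\le CB/\sqrt n$. Since $Ph^4\le C$, the discarded part of $Ph^2$ is at most $Cn^{-2}$. By homogeneity, with probability at least $1-1/n$,
\begin{equation}\label{eq:iso}
Ph^2\le2P_nh^2+C\norm h_\F^2\,B^2\log^3(n)/n\qquad\text{for all }h.
\end{equation}

\emph{Reduction to scalars.} Let $g=\hat f-f_0$, and draw an independent $\zeta\sim\mathsf N(0,I_D)$. Put
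\[
h=\ip\zeta{g(x_t)},\qquad k=\ip\zeta{x_0-f_0(x_t)}.
\]
For the single-draw loss, let $\E'$ denote expectation over $\zeta$. For the averaged loss, also freeze $w$, regard $h$ and $k$ as functions of $x_0$, and let $\E'$ denote expectation over $(\zeta,w)$.

A neuron $(u,v,b)$ of $g$ becomes a scalar function of $z$. Its norm is at most $|\ip\zeta u|$ in the first case and at most $|\ip\zeta u|(1+|\ip vw|)$ in the second. Minkowski's inequality gives $\E'\norm h_\F^2\le CR^2$. Also $\E'Ph^2=\norm g^2$, where $\norm\cdot$ is the $L_2(p_t)$ norm.

The optimality of $\hat f$ says that $\E'P_nh^2\le2\,\E'P_n(hk)$. Conditioning on $x_t$ gives $\E'P(hk)\le\norm g\,\calE_t(f_0)^{1/2}$. Define
\[
Z^2=\E'\sup_{\norm{\tilde h}_\F\le1}|(P_n-P)(\tilde hk)|^2 .
\]
By Cauchy--Schwarz, $\E'(P_n-P)(hk)\le CRZ$. Averaging \eqref{eq:iso} under $\E'$ now shows that, with probability at least $1-1/n$,
\[
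\norm g^2\le4\norm g\,\calE_t(f_0)^{1/2}+CRZ+CR^2B^2\log^3(n)/n .
\]
On the remaining event we use $\norm g^2\le CR^2$. Finally, by \eqref{eq:mult}, splitting at $|z|=CB$ and using H\"older's inequality on the tail,
\[
\E Z^2\le\frac Cn\,\E\big[|x_0-f_0(x_t)|^2(1+|z|^2)\big]\le\frac{CB^2}n\big(\calL_t(f_0)+R^2n^{-2}\big).
\]
Solve for $\norm g^2$, take expectations, and use $\calE_t(\hat f)\le2\calE_t(f_0)+2\norm g^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Put $A=\min\{\sigma_t^{-d},\delta_n^{-d/2}\}$ and $\delta^2=A/\sqrt{n_*}$. Then $\delta^2$ is the minimum in the statement, and $1/n\le\delta\le\delta_n\le\sigma_t$. We also have $\min\{\sigma_t^{-d},\delta^{-d/2}\}\le A$, because either $A=\sigma_t^{-d}$ or $\delta=\delta_n$.

Theorem~\ref{thm:approx} therefore gives $f_0$ with $\norm{f_0}_\F\le R_t$ and $\calE_t(f_0)\le\delta^2$. By Lemma~\ref{lem:embed}, $\calL_t(f_0)\le C\sigma_t^2$. Moreover,
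\[
R_t\sigma_t/\sqrt{n_*}=\Gamma(1/n)\,\delta^2,\qquad R_t^2/n_*=\Gamma(1/n)^2\delta^4/\sigma_t^2\le\Gamma(1/n)^2\delta^2 .
\]
Since $B^2/n\le\log(n)/n_*$, Proposition~\ref{prop:oracle} completes the proof.
\end{proof}

\section{Analysis of the sampler}
The discretization argument follows \citet{benton} and \citet{potaptchik}. The idea of weighting the error by the noise scale is due to \citet{oko}.

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Every grid time has $\sigma_{t_k}\ge\delta_n$, so Theorem~\ref{thm:est} applies. Fix the training data.

\emph{The KL bound.} Let $Z_u=uX+B_u$, where $B$ is an independent Brownian motion. Then $Z_{u_k}/\sqrt{u_k(1+u_k)}\sim p_{t_k}$. The posterior mean $\mu_u=\E[X\mid Z_u]$ is a bounded martingale, and it is the drift of $Z$ in its own filtration. Put $V(u)=\E|X-\mu_u|^2$. This function is nonincreasing, and $V(u)\le C/u$ by Lemma~\ref{lem:embed}.

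The sampler \eqref{eq:ddpm} is a diffusion with drift zero before time $2^{-J}$ and drift $\hat f_{t_l}(\hat x_l)$ on $[u_l,u_{l+1})$. Let $\KL_k$ be the divergence of the true path law from the sampler's path law, up to time $u_k$. Girsanov's theorem and the orthogonality of martingale increments give
\[
2\,\KL_k\le2^{-J}+\sum_{l<k}(u_{l+1}-u_l)\big[\calE_{t_l}(\hat f_{t_l})+V(u_l)-V(u_{l+1})\big].
\]
We have $u_{l+1}-u_l\le u_l/K$. Summation by parts bounds the terms involving $V$ by
\[
\frac1K\Big(C+\sum_l(u_l-u_{l-1})V(u_l)\Big)\le\frac{CJ}K .
\]
Hence $\E\,\KL_k\le C\Gamma_n\delta_n^2(1+u_k)$. The first claim follows by data processing.

\emph{The Wasserstein bound.} Put $\rho_j=2^{-j/2}\log n$. Apply the same readout, with the same trained networks, to the true path, and call the results $o'_j$ and $c'_j$. For a $1$-Lipschitz function $\phi$, the increment $\phi(c_j)-\phi(c_{j-1})$ is bounded by $\rho_j$. It depends only on the path up to time $2^j$. By duality and Pinsker's inequality,
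\[
\E\,W_1\big(\mathrm{Law}(c_J),\mathrm{Law}(c'_J)\big)\le C\sum_{j=0}^J\rho_j\sqrt{\E\,\KL_{jK}}\le C\sqrt{\Gamma_n}\,\delta_n\log^2n .
\]

It remains to compare $c'_J$ with $X$. Let $\bar\mu_j=\mu_{2^j}$ for $j\ge0$, let $\bar\mu_{-1}=o'_{-1}=0$, and put $e_j=|o'_j-\bar\mu_j|$. Then
\[
|c'_j-o'_j|=\big(|o'_j-c'_{j-1}|-\rho_j\big)_+\le|c'_{j-1}-o'_{j-1}|+e_j+e_{j-1}+\big(|\bar\mu_j-\bar\mu_{j-1}|-\rho_j\big)_+ .
\]
By Lemma~\ref{lem:embed}, $2^{j/2}|\bar\mu_j-\bar\mu_{j-1}|$ is sub-Gaussian with constant $C$. The last term therefore has mean at most $Ce^{-c\log^2n}\le C/n$. Theorem~\ref{thm:est} gives $\E e_j\le C\sqrt{\Gamma_n}\,\delta_n$, and Lemma~\ref{lem:embed} gives $\E|\bar\mu_J-X|\le C\delta_n$. Summing over $j$, we obtain $\E|c'_J-X|\le C\sqrt{\Gamma_n}\,\delta_n\log n$.
\end{proof}

\section{Analysis of the lower bounds}\label{app:lower}
In this section $\norm\cdot$ is the $L_2$ norm for the standard Gaussian measure, and $\varphi$ is the standard Gaussian density on $\R$. A ridge function is a function of one linear form.

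\begin{lemma}\label{lem:rank}
For each $c_0\in(0,1]$ there are $C_1,C,c>0$ with the following property. Let $\psi$ be even and nondecreasing on $[0,\infty)$, and suppose that for some $\varrho>0$ and all $y$,
\[
c_0(\cosh\varrho y-1)\le N\psi(y)\le\cosh\varrho y-1 .
\]
Let $k$ be an integer with $C_1\log N\le\varrho^2\le k\le cN$, and let $1\le A\le1+\psi(2)$. Define
\[
F(z)=\Big(A+\sum_{j=1}^N\psi(z_j)\Big)^{-1}.
\]
Then $\norm{F-f}\ge e^{-Ck}$ for every sum $f$ of at most $\frac12\binom Nk$ square-integrable ridge functions.
\end{lemma}
\begin{proof}
Let $g\sim\mathsf N(0,I_N)$, and define $\tau$ by $\Pr(|g_1|>\tau)=k/N$. If $c$ is small, then
\[
10\le\tau\le\sqrt{2\log N},\qquad \varphi(\tau)/\tau\le k/N\le2\varphi(\tau)/\tau,\qquad e^{-\tau^2}\le k/N .
\]
By choosing $C_1$ large we can make $\varrho/\tau$ exceed any given constant. Put $\rho=\sqrt{1-\tau^{-2}}$.

\emph{Step 1: a rank bound.} For $S\subset[N]$ with $|S|=k$, define the smoothed derivative
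\[
\partial_Sf(z)=\E\Big[f(\rho z+g/\tau)\prod_{j\in S}g_j\Big].
\]
Bessel's inequality in $g$, integrated over $z$, gives $\sum_S\norm{\partial_Sf}^2\le\norm f^2$.

For a unit vector $v$ we have $\E[\prod_{j\in S}g_j\mid\ip vg]=\mathrm{He}_k(\ip vg)\prod_{j\in S}v_j$, where $\mathrm{He}_k$ is the Hermite polynomial. So the derivatives $\partial_S$ of one ridge function are all multiples of a single function. For $f$ as in the statement, the functions $\partial_Sf$ therefore lie in a space of dimension at most $\frac12\binom Nk$.

The function $\partial_SF$ is odd in the coordinates in $S$ and even in the others. These functions are thus orthogonal, and by symmetry they have equal norms. The squared projections of an orthonormal family onto a subspace sum to at most its dimension. Hence
\begin{equation}\label{eq:rank}
\norm{F-f}^2\ge\sum_S\norm{\partial_SF-\partial_Sf}^2\ge\frac12\binom Nk\norm{\partial_{[k]}F}^2 .
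\end{equation}
Since $\binom Nk\ge(N/k)^k$, it suffices to prove that $\norm{\partial_{[k]}F}^2\ge e^{-Ck}(k/N)^k$.

\emph{Step 2: a product formula.} Let $G_a(y)=\E\,e^{-a\psi(\rho y+g_1/\tau)}$. This is a Gaussian smoothing of an even unimodal function, so it is even and nonincreasing on $[0,\infty)$. The identity $1/x=\int_0^\infty e^{-ax}\rmd a$ and differentiation of the Gaussian kernel give
\[
\partial_{[k]}F(z)=\int_0^\infty e^{-aA}\prod_{j\le k}\frac{G_a'(z_j)}{\rho\tau}\prod_{j>k}G_a(z_j)\,\rmd a .
\]
Let $I=[\tau-4/\tau,\tau+4/\tau]$, and use the test function $\Theta(z)=\prod_{j\le k}\big(-\ind_I(z_j)/\varphi(z_j)\big)$. It satisfies
\[
\norm\Theta^2\le\Big(\frac{C}{\tau\varphi(\tau)}\Big)^k\le\Big(\frac{CN}{k\tau^2}\Big)^k
\]
and
\begin{equation}\label{eq:test}
\ip{\partial_{[k]}F}\Theta=\int_0^\infty e^{-aA}\Big(\frac{G_a(\tau-4/\tau)-G_a(\tau+4/\tau)}{\rho\tau}\Big)^k\big(\E\,e^{-a\psi(g_1)}\big)^{N-k}\,\rmd a .
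\end{equation}
The integrand is nonnegative. We restrict it to $a\in[a_0,2a_0]$, where $a_0=1/\psi(\tau)$.

\emph{Step 3: the factors.} The bounds on $\psi$ give $a_0\ge e^{-\varrho\tau}\ge e^{-k}$ and $a_0A\le1+CNe^{-\tau^2}\le Ck$. For $a\in[a_0,2a_0]$ they also give
\[
a\psi(y)\le Ce^{\varrho(|y|-\tau)}\quad\text{for all }y,\qquad a\psi(y)\ge C^{-1}e^{\varrho(|y|-\tau)}\quad\text{for }|y|\ge\tau,
\]
with $C$ depending only on $c_0$. Since $\varrho/\tau$ is large, $e^{-a\psi(y)}$ is at least $0.99$ for $|y|\le\tau-1/\tau$ and at most $0.01$ for $|y|\ge\tau+1/\tau$. We have $\rho(\tau+4/\tau)\ge\tau+2.9/\tau$, and so
\[
G_a(\tau-4/\tau)\ge0.99\,\Pr(|g_1|\le3),\qquad G_a(\tau+4/\tau)\le0.01+\Pr(g_1<-1.9).
\]
The difference of these two values exceeds $1/2$. Next, using $\varphi(\tau-x)\le\varphi(\tau)e^{\tau x}$ and $\varrho\ge2\tau$,
\[
1-\E\,e^{-a\psi(g_1)}\le\frac kN+C\int_0^\tau e^{-\varrho x}\varphi(\tau-x)\,\rmd x\le\frac{Ck}N .
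\]
For small $c$, the last factor in \eqref{eq:test} is therefore at least $e^{-Ck}$. Altogether, $\ip{\partial_{[k]}F}\Theta\ge e^{-Ck}\tau^{-k}$. Dividing by $\norm\Theta$ gives the bound needed in \eqref{eq:rank}.
\end{proof}

\begin{prop}\label{prop:bumps}
Let $X=(X^\circ,X')$ lie on the unit sphere of $\R^q\times\R^{N+1}$. Suppose that:
\begin{enumerate}
\item[(a)] $X'$ has at most one nonzero coordinate, and $\Pr(X'=0)\ge1/2$;
\item[(b)] the coordinates $X'_0,\dots,X'_N$ have the same symmetric law on $[-\e,\e]$, and $\Pr(|X'_0|=\e)\ge c_0/N$.
\end{enumerate}
There are $C_1,C,c>0$, depending only on $(q,c_0)$, such that the following holds. If $\sigma^2\le\e^2/(C_1\log N)$ and $k$ is an integer with $\sigma^{-2}\le k\le cN$, then every network of width at most $\frac12\binom Nk$ has $\calE_t(f)\ge e^{-Ck}$.
\end{prop}
\begin{proof}
Put $\psi(y)=\E\cosh(yX'_0/\sigma)-1$. It satisfies the hypotheses of Lemma~\ref{lem:rank} with $\varrho=\e/\sigma$. Since $|X|=1$, the posterior at $Y=(0,\sigma z)$ is the prior reweighted by $e^{\ip{X'}z/\sigma}$. By (a),
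\[
\E[X'_0\mid Y=(0,\sigma z)]=\frac{\sigma\psi'(z_0)}{1+\psi(z_0)+\sum_{j=1}^N\psi(z_j)} .
\]
Fix $z_0\in[1,2]$. By convexity, $\sigma\psi'(z_0)\ge\sigma\psi(1)\ge c_0/(N\sqrt k)\ge e^{-Ck}$. Lemma~\ref{lem:rank} shows that this function of $(z_1,\dots,z_N)$ is at distance at least $e^{-C_2k}$ from every sum of at most $\frac12\binom Nk$ ridge functions.

The Jacobian of $F^\star$ is $\sigma^{-2}$ times the posterior covariance, so $F^\star$ is $k$-Lipschitz. Hence the distance remains at least $e^{-C_2k}/2$ on the slice $Y=(y^\circ,\sigma z)$, provided $|y^\circ|\le e^{-C_3k}$ with $C_3$ large. On each such slice, a coordinate of $f$ is a sum of at most $\frac12\binom Nk$ square-integrable ridge functions.

Finally, consider the part of the distribution with $X'=0$. It shows that, on $\{|y^\circ|\le1\}$, the law of $(y^\circ,z)$ dominates
\[
\tfrac12(2\pi\sigma^2)^{-q/2}e^{-2/\sigma^2}\,\rmd y^\circ\otimes\mathsf N(0,I_{N+1}).
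\]
Integrate the squared error over $|y^\circ|\le e^{-C_3k}$ and $z_0\in[1,2]$, and use $1\le\sigma^{-2}\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=D-d-2$. On the unit sphere $\mathbb S^d\subset\R^{d+1}$, choose $N+1$ antipodal pairs of caps of radius $a=cN^{-1/d}$. For small $c$ we can take the caps to be disjoint and to cover at most a quarter of the sphere. On the $j$th pair, let $\beta_j$ be an odd smooth function with values in $[-1,1]$, compactly supported in the two caps. We use the same radial profile for every $j$, with $|\beta_j|=1$ on the concentric caps of radius $a/2$.

The supports are disjoint, so the vector $\beta=(\beta_0,\dots,\beta_N)$ has $\norm\beta_{C^s}\le Ca^{-s}$. Put $\e=c_1a^s$ and
\[
\Phi(v)=\Big(\sqrt{1-\e^2|\beta(v)|^2}\;v,\ \e\beta(v)\Big),\qquad M=\Phi(\mathbb S^d).
\]
The map $\Phi$ is within $Cc_1$ of $v\mapsto(v,0)$ in $C^s$, uniformly in $N$. For small $c_1$ it is therefore a bi-Lipschitz embedding with Jacobian in $[0.9,1.1]$. This gives Assumption~\ref{ass}(i). For (ii), apply the inverse function theorem to the projection of $\Phi$ onto a tangent space of $M$, and extend the resulting graph by a cutoff. The constant $\Lambda$ depends only on $(d,s)$.

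The manifold $M$ lies on the unit sphere, it satisfies $M=-M$, and its bumps are congruent. Its uniform distribution therefore satisfies the hypotheses of Proposition~\ref{prop:bumps} with $q=d+1$ and $c_0=c_0(d)$.

For $t\in[D^{-\kappa},2D^{-\kappa}]$ and large $D$, we have $D^{-\kappa}\le\sigma^2=e^{2t}-1\le5D^{-\kappa}$. Since $\e^2\ge cD^{-2s/d}$ and $\kappa>2s/d$, both conditions on $\sigma$ hold. So $\calE_t(f)\ge e^{-C_4k}$ for all networks of width at most
\[
W=\Big\lfloor\frac12\binom Nk\Big\rfloor\ge\Big(\frac D{8k}\Big)^k .
\]
This proves the claim about width. If $\norm f_\F\le(cD/k)^{k/2}$, then \eqref{eq:maurey} places $f$ within $2(8c)^{k/2}$ of a network of width $W$. For small $c$ this distance is at most $e^{-C_4k/2}/2$, which proves the claim about the norm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Give mass $1/2$ to $e_1$, and spread the rest uniformly over $\pm e_2,\dots,\pm e_D$. Apply Proposition~\ref{prop:bumps} with $q=1$, $N=D-2$, $\e=1$, $\sigma^{-2}=C_1\log N$ and $k=\lceil\sigma^{-2}\rceil$. Networks of width at most $D^{c\log D}$ then have squared error at least $D^{-C}$.

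Now divide both the data and $\sigma$ by $D$. This divides the squared error by $D^2$. The new support is covered by one ball of radius $h$ if $h\ge2/D$, and by $2D\le4/h$ balls otherwise.
\end{proof}

Before rescaling, the last example satisfies all of Assumption~\ref{ass} with $\Lambda=2D$, for every $s$ and every $d\le D$. Take $k$ to be a small multiple of $D$ in Proposition~\ref{prop:bumps}, and use \eqref{eq:maurey}. It follows that any bound $A\delta^{-p}$ on the width or the norm needs $A\ge e^{c_p\Lambda}$ for large $\Lambda$, as stated in the conclusion.

\end{document}
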